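# Second-Order Rate of Convergence of a Reflected k-Nearest-Neighbor Classification Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study binary classification with an arbitrary feature distribution on $\mathbb R^d$ and margin exponent $\alpha$. If the first differences of the regression function are bounded through the probabilities of balls, the $k$-nearest-neighbor rule is known to have excess error probability of order $n^{-(1+\alpha)/(d+2)}$. We show that the corresponding bound on second differences gives the minimax order $n^{-2(1+\alpha)/(d+4)}$, with no further assumption on the feature distribution. This order is attained by a new rule, which repeatedly steps to the mirror image of a random neighbor. For $d\ge2$ and $\alpha=1$, no rule confined to the usual $n^{4/(d+4)}$ nearest neighbors attains it. For $d\le3$, two is exactly the highest smoothness at which conditions of this kind give the fast classification rate, although they give the optimal $L_2$ rate at every smoothness. A local version covers Gaussian discrimination under rough reweighting of the features.

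**Keywords:** rate of convergence, classification, nearest neighbor rule, modified Lipschitz condition, design bias

## 1. Introduction

Let $(X,Y)$ be a random pair in $\mathbb R^d\times\{-1,1\}$, and let $\mu$ be the distribution of $X$. Fix a Borel version $D:\mathbb R^d\to[-1,1]$ of the regression function $\mathbb E\{Y\mid X=x\}$. The error probability $L(g)=\mathbb P\{g(X)\ne Y\}$ takes its least value $L^*$ at $g^*=\operatorname{sign}D$, where $\operatorname{sign}0=-1$, and

$$L(g)-L^*=\int |D|\,\mathbb I_{\{g\ne g^*\}}\,d\mu \tag{1}$$

(Devroye, Györfi and Lugosi, 1996, Theorem 2.2).

The data are $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. Write $X_{(n,i)}(x)$ for the $i$-th nearest neighbor of $x$ and $Y_{(n,i)}(x)$ for its label. Ties are broken by independent marks $T_1,\dots,T_n$, uniform on $[0,1]$. For $1\le k<n$, the $k$-nearest-neighbor ($k$-NN) estimate and rule are

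$$D_{n,k}(x)=\frac1k\sum_{i=1}^kY_{(n,i)}(x),\qquad g_{n,k}=\operatorname{sign}D_{n,k}.$$

Closed and open Euclidean balls are denoted by $S_{x,r}$ and $S^o_{x,r}$.

Fast rates rest on a condition that goes back to Mammen and Tsybakov (1999).

- The *weak margin condition* with exponent $\alpha\ge0$ requires
$$\mathbb P\{0<|D(X)|\le t\}\le c^*t^\alpha,\qquad t>0.$$

Suppose that $D$ has Hölder smoothness $\beta$, and that $\mu$ has a density bounded away from zero and infinity on a regular compact support. Audibert and Tsybakov (2007) showed that a local polynomial rule then has excess error probability of order

$$n^{-\frac{\beta(1+\alpha)}{2\beta+d}}, \tag{2}$$

which is optimal for $\alpha\beta\le d$. Without the lower bound on the density the minimax rate is slower when $\alpha>0$. Tails can slow it further (Gadat, Klein and Marteau, 2016).

Chaudhuri and Dasgupta (2014) and Döring, Györfi and Walk (2018) removed the density and tail assumptions by measuring smoothness with $\mu$ itself.

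- The *modified Lipschitz condition* requires
$$|D(x)-D(z)|\le C^*\mu(S^o_{x,\|x-z\|})^{1/d},\qquad x,z\in\mathbb R^d.$$

Under this condition and the margin condition, the $k$-NN rule attains (2) with $\beta=1$. The approach has been developed in metric spaces by Györfi and Weiss (2021), Györfi, Kroll and Walk (2026), and Györfi, Pestov, Walk and Weiss (2026). These conditions all concern first differences. The exponent $1/d$ cannot simply be raised: for a bounded density this would force $D$ to be constant.

Nearest neighbor results with $\beta=2$ need more from $\mu$. The neighbors of $x$ are generally not centered at $x$, so the linear part of $D$ causes a bias of first order, the design bias. Samworth (2012) controls it by smoothness of the density. So do Cannings, Berrett and Samworth (2020), who obtain $n^{-4/(d+4)}$ for the $k$-NN rule with unbounded $X$ when $d\ge5$ and enough moments exist. The averaged conditions of Chaudhuri and Dasgupta (2014) and Zhao and Lai (2021) assume directly that the mean of $D$ over a ball is close to its value at the center. Local linear regression (Fan, 1992) and reweighted kernel estimates (Hall and Presnell, 1999) remove the design bias, provided that the observations near $x$ spread in all directions.

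We ask how far (2) extends when smoothness is measured by $\mu$ and nothing else is assumed. We prove that it extends to all $\beta\le2$, in every dimension and with constants free of $d$ and $\mu$. We also prove that it fails for every $\beta>2$ when $d\le3$, and for all large $\beta$ in any dimension.

## 2. Rate of Convergence of the Error Probability for the Reflected k-NN Classifier

We use two extensions of the modified Lipschitz condition.

- The *modified Hölder condition of order $\beta>0$* requires that for every $x\in\mathbb R^d$ and $r>0$ there is a polynomial $P$ of degree less than $\beta$ with
$$\sup_{S_{x,r}}|D-P|\le C^*\mu(S^o_{x,r})^{\beta/d}. \tag{3}$$

- The *modified Zygmund condition of order $0<\beta\le2$* requires that for all $x,z\in\mathbb R^d$,
$$|D(z)+D(2x-z)-2D(x)|\le C^*\mu(S^o_{x,\|x-z\|})^{\beta/d}. \tag{4}$$

For $\beta=1$, (3) is the modified Lipschitz condition, up to a factor 2 in the constant. For $\beta\le2$, (3) implies (4) with constant $4C^*$. Our main upper bound assumes only (4), while the lower bounds hold under (3).

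For example, both conditions hold with $\beta=2$ if $D$ has a Lipschitz gradient and is constant outside a compact set, and $\mu$ dominates a multiple of Lebesgue measure on a neighborhood of that set. Any further mass, singular or heavy-tailed, may be added. The conditions also allow $\mu$ to vanish on regions where $D$ is affine. They do constrain $D$ outside the support of $\mu$, so they do not cover every smooth function on a cube with uniform features.

**The rule.** Given the data and a query $x$, put $x_0=x$. Let $I_0,I_1,\dots$ be independent and uniform on $\{1,\dots,k\}$, and set

$$Z_j=X_{(n,I_j)}(x_j),\qquad x_{j+1}=2x_j-Z_j. \tag{5}$$

Thus the walk picks a random neighbor and steps to its mirror image. At each step a fair coin decides whether to stop and return the label of $Z_j$, so the walk stops at step $j$ with probability $2^{-j-1}$.

The *reflected $k$-NN estimate* $\widetilde D_{n,k}(x)$ is the mean of the returned label, given the data and marks. Equivalently, it is the unique bounded solution of

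$$\widetilde D_{n,k}(x)=\frac12D_{n,k}(x)+\frac1{2k}\sum_{i=1}^k\widetilde D_{n,k}\big(2x-X_{(n,i)}(x)\big).$$

The *reflected $k$-NN rule* is $\tilde g_{n,k}=\operatorname{sign}\widetilde D_{n,k}$.

In practice one may take a majority vote over $k$ independent walks, at an expected cost of $2k$ neighbor searches. All our upper bounds for $\tilde g_{n,k}$ hold for this version too.

The walk resembles the walk on spheres of Muller (1956). Its weights $2^{-j-1}$ come from the telescoping argument behind Marchaud's inequality (DeVore and Lorentz, 1993, Chapter 2).

**Theorem 1** *Suppose that the modified Zygmund condition holds with $0<\beta\le2$ and the weak margin condition with $\alpha\ge0$. Then for all $1\le k<n$,*

$$\mathbb E\{L(\tilde g_{n,k})\}-L^*\le c_\alpha c^*\left(k^{-1/2}+C^*(k/n)^{\beta/d}\right)^{1+\alpha},$$

*where $c_\alpha$ depends only on $\alpha$. Hence $k=\lfloor n^{2\beta/(2\beta+d)}\rfloor$ gives the order (2), which is $n^{-2(1+\alpha)/(d+4)}$ for $\beta=2$.*

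Let $\overline D_{n,k}(x)$ be the conditional mean of $\widetilde D_{n,k}(x)$ given the features and marks. By (1),

$$\mathbb E\{L(\tilde g_{n,k})\}-L^*\le I_{n,k}+J_{n,k},$$

where the approximation error and the estimation error are

$$I_{n,k}=\int|D(x)|\,\mathbb P\{|\overline D_{n,k}(x)-D(x)|\ge|D(x)|/2\}\,\mu(dx),$$

$$J_{n,k}=\int|D(x)|\,\mathbb P\{|\widetilde D_{n,k}(x)-\overline D_{n,k}(x)|\ge|D(x)|/2\}\,\mu(dx).$$

Theorem 1 follows from the next two lemmas. For a random variable $V$ we write $\|V\|_p=(\mathbb E|V|^p)^{1/p}$.

**Lemma 2** *Under the weak margin condition, $J_{n,k}\le c_\alpha c^*k^{-(1+\alpha)/2}$.*

**Lemma 3** *Under (4), for every $x\in\mathbb R^d$ and every integer $p\ge1$,*

$$\|\overline D_{n,k}(x)-D(x)\|_p\le24p^2C^*(k/n)^{\beta/d}. \tag{6}$$

*If the weak margin condition also holds, then $I_{n,k}\le c_\alpha c^*\big(C^*(k/n)^{\beta/d}\big)^{1+\alpha}$.*

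The underlying estimates hold at every point. Theorem 1 therefore remains true if the test point has any other distribution satisfying the margin condition.

Discrete distributions are included. If $X$ takes values in $\mathbb Z^d$, the walk stays in $\mathbb Z^d$, and (4) is needed only for lattice points. For $d=1$, $\beta=2$ and $\alpha=0$ we get $n^{-2/5}$. The first-order result, Proposition 4 of Döring, Györfi and Walk (2018), gives $n^{-1/3}$.

We turn to lower bounds. Let $\mathcal E(g_n;\beta,\alpha)$ be the supremum of $\mathbb E\{L(g_n)\}-L^*$ over the distributions satisfying (3) and the weak margin condition. Here $C^*$ and $c^*$ are fixed and sufficiently large, depending on $\beta$ and $d$.

Call a rule *$K$-local* if its decision at $x$ uses the data only through the positions and labels of the $K$ nearest neighbors of $x$. This includes all weighted nearest neighbor rules and local polynomial rules based on $K$ neighbors.

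**Theorem 4** *The following bounds hold for all large $n$, with $c>0$ depending only on $\alpha,\beta,d$.*

*(a) If $0\le\alpha\le1$ and $\alpha\beta\le d$, then every rule satisfies*
$$\mathcal E(g_n;\beta,\alpha)\ge c\,n^{-\beta(1+\alpha)/(2\beta+d)}.$$

*(b) If $d\ge2$ and $1\le K\le n/64$, then every $K$-local rule satisfies*
$$\mathcal E(g_n;2,1)\ge c\min\{K^{-2/3},\,n^{-2/(d+2)}\}.$$

*(c) Let $\beta>2$, and let $b$ be the largest integer less than $\beta/2$. If*
$$b(2\beta+d)>\beta(d-1), \tag{7}$$
*then there is $\eta=\eta(\beta,d)>0$ such that every rule satisfies*
$$\mathcal E(g_n;\beta,1)\ge c\,n^{-2\beta/(2\beta+d)+\eta}.$$

Part (a) shows that Theorem 1 is minimax optimal in the stated range.

By part (b), a $K$-local rule needs $K$ at least of order $n^{6/(d+4)}$ to attain $n^{-4/(d+4)}$. The usual choice $K\asymp n^{4/(d+4)}$ loses a power of $n$, whatever is fitted to the neighbors.

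Condition (7) holds for all $\beta>2$ if $d\le3$. Thus, **for $d\le3$ and $\alpha=1$, the order (2) is attainable under the modified Hölder condition if and only if $\beta\le2$.** Since $\beta\le4b$, (7) also holds whenever $\beta>\max\{2,3d/2-2\}$. We do not know the minimax rate when $\beta>2$ and (7) fails.

Gaussian discrimination needs a separate treatment. If the decision boundary is a hyperplane and $d\ge2$, distant unit balls on it have tiny probability, while $D$ varies on them as much as anywhere. Then neither the modified Lipschitz condition nor (4) holds. The following condition lets the regularity deteriorate in the tails.

- The *local second-order condition* requires positive measurable functions $\rho$ and $m$ such that, for $\mu$-almost every $x$, the measure $\mu$ dominates $m(x)$ times the uniform distribution on $S_{x,\rho(x)}$, and $D$ is twice continuously differentiable on this ball with Hessian of operator norm at most $\rho(x)^{-2}$.

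**Theorem 5** *Suppose that the local second-order condition holds and that*

$$\int|D|\,\mathbb I_{\{|D|m^{2/d}\le t\}}\,d\mu\le c^*t^{1+\alpha},\qquad t>0. \tag{8}$$

*Then*
$$\mathbb E\{L(\tilde g_{n,k})\}-L^*\le c_\alpha c^*\big(k^{-1/2}+(k/n)^{2/d}\big)^{1+\alpha}.$$

Consider two nondegenerate Gaussian classes with positive prior probabilities and mixture density $f_0$. Their regression function is $D=\tanh(q/2)$, where $q$ is a polynomial of degree at most two. We keep this $D$ and let the features be sampled with a rough selection bias.

**Corollary 6** *Let $d\ge5$. Assume that $q$ has a zero and that $\nabla q\ne0$ on $\{q=0\}$. If $\mu$ has any density $f$ for which $f/f_0$ is bounded away from zero and infinity, then for $k=\lfloor n^{4/(d+4)}\rfloor$,*

$$\mathbb E\{L(\tilde g_{n,k})\}-L^*=O(n^{-4/(d+4)}).$$

*For one such $f$, the ordinary rule satisfies $\min_{k<n}\mathbb E\{L(g_{n,k})\}-L^*\ge c\,n^{-2/(d+2)}$ for all $n\ge2$.*

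## 3. Rate of Convergence of the $L_2$ Error for the Regression Estimates

The reflected estimate has a second-order bound at every point, including points outside the support of $\mu$.

**Theorem 7** *Under (4),*

$$\sup_{x\in\mathbb R^d}\mathbb E\{(\widetilde D_{n,k}(x)-D(x))^2\}\le\frac1k+c\,C^{*2}(k/n)^{2\beta/d},$$

*where $c$ is an absolute constant. If $2\beta\le d$, one may take $c=2$.*

For the integrated error there is no barrier at $\beta=2$. To show this, we use three independent samples of size $n$.

1. Let $R(x)$ be the distance from $x$ to its $k$-th nearest neighbor in the first sample.
2. Visit the points $z$ of the second sample in decreasing order of $R(z)$, breaking ties by their marks. Keep $S_{z,R(z)}$ unless $z$ belongs to a ball kept earlier. Each kept ball, minus the earlier ones, is a cell.
3. In each cell, apply the linear regression method of Forster and Warmuth (2002) to the third sample, with the monomials of degree less than $\beta$ as features. Outside the cells, predict 0.

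Call the result $\widehat D_{n,k}$.

**Theorem 8** *Let $\beta>0$ be arbitrary. Under (3), for $\log n\le k<n$,*

$$\mathbb E\int(\widehat D_{n,k}-D)^2d\mu\le c_{\beta,d}\left(\frac1k+C^{*2}(k/n)^{2\beta/d}\right).$$

This gives the optimal order $n^{-2\beta/(2\beta+d)}$ of Stone (1982). For $\beta=1$ that order follows from Theorem 6 of Döring, Györfi and Walk (2018). Under ordinary Hölder smoothness, the corresponding result for unbounded $X$ requires a moment condition (Kohler, Krzyżak and Walk, 2009).

## 4. Proofs

The letters $c,C$ denote positive constants that may change from line to line.

We use the margin condition through one observation. Suppose that $H\ge0$ satisfies $\int|D|\mathbb I_{\{H\le t\}}d\mu\le c^*t^{1+\alpha}$ for all $t>0$. Split the space into $\{H\le s\}$ and the sets $\{2^is<H\le2^{i+1}s\}$. For $p=\lceil\alpha\rceil+2$ this gives

$$\int|D|\min\{1,(s/H)^p\}\,d\mu\le c^*s^{1+\alpha}\Big(1+\sum_{i\ge0}2^{(i+1)(1+\alpha)-ip}\Big)\le2^{3+\alpha}c^*s^{1+\alpha}. \tag{9}$$

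The weak margin condition permits $H=|D|$.

**Proof of Lemma 2.** We have $\widetilde D_{n,k}(x)=\sum_lW_l(x)Y_l$, where $W_l(x)$ is the conditional probability that the walk returns observation $l$. The weights depend only on the features and marks, and they sum to one. At each step a given observation is chosen with probability at most $1/k$. Hence

$$W_l(x)\le\sum_{j\ge0}2^{-j-1}/k=1/k,\qquad \sum_lW_l(x)^2\le1/k. \tag{10}$$

Given the features and marks, the labels are independent. Hoeffding's inequality yields

$$\mathbb P\{|\widetilde D_{n,k}(x)-\overline D_{n,k}(x)|\ge t\}\le2e^{-kt^2/2}\le c_p(k^{-1/2}/t)^p.$$

Take $t=|D(x)|/2$ and apply (9).

Given the data, the average over $k$ independent walks deviates from $\widetilde D_{n,k}(x)$ with the same Hoeffding bound. So that version changes only the constant. ∎

**Proof of Lemma 3.** Put $\Delta_j=D(Z_j)+D(x_{j+1})-2D(x_j)$, so that

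$$D(x_j)=\tfrac12\big(D(Z_j)-\Delta_j\big)+\tfrac12D(x_{j+1}).$$

Since $D$ is bounded, iteration gives $D(x)=\sum_{j\ge0}2^{-j-1}(D(Z_j)-\Delta_j)$. Averaging over the ranks $I_j$, we obtain the identity

$$\overline D_{n,k}(x)-D(x)=\sum_{j\ge0}2^{-j-1}\,\mathbb E\{\Delta_j\mid(X_l,T_l)_{l\le n}\}. \tag{11}$$

The centers $x_j$ depend on the data, so the usual formula for the probability of a nearest neighbor ball does not apply to them. We bound the whole region explored by the walk. Put

$$R_i=\|X_{(n,k)}(x_i)-x_i\|,\qquad V_j=\mu\Big(\bigcup_{i=0}^jS^o_{x_i,R_i}\Big).$$

Let $U_{(1)}\le\dots\le U_{(n)}$ be uniform order statistics. We claim that

$$V_j\text{ is stochastically at most }U_{((j+1)k)}\quad\text{if }(j+1)k\le n. \tag{12}$$

The argument uses statistically equivalent blocks (Tukey, 1947; Fraser, 1951). Condition on the ranks, and let $\bar\mu$ be the law of $(X_1,T_1)$. For $y\in\mathbb R^d$, order the pairs $(z,t)$ lexicographically by $(\|z-y\|,t)$. Ties in this order have $\bar\mu$-measure zero.

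At stage $i=0,\dots,j$, remove the first $k$ of the remaining observations in the order belonging to $x_i$. Let $A_i$ be the set of all pairs that come no later than the last removed one in that order.

After stage $i$, all $k$ nearest neighbors of $x_i$ in the full sample have been removed, either at this stage or earlier. Hence $x_{i+1}$ is determined by the removed observations. The last observation removed is at distance at least $R_i$ from $x_i$, so

$$S^o_{x_i,R_i}\times[0,1]\subset A_i.$$

By induction, given the observations removed before stage $i$, the other $n-ik$ are independent with law $\bar\mu$ conditioned on the complement of $A_0\cup\dots\cup A_{i-1}$. The fraction of the remaining mass covered by $A_i$ therefore has the $\operatorname{Beta}(k,n-ik-k+1)$ law, independently of the past. The same recursion generates $U_{(k)},U_{(2k)},\dots$. Thus $\bar\mu(A_0\cup\dots\cup A_j)$ is distributed as $U_{((j+1)k)}$, which proves (12).

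For an integer $r\ge1$,

$$\mathbb E\{U_{(l)}^r\}=\prod_{i=0}^{r-1}\frac{l+i}{n+1+i}\le(rl/n)^r.$$

Together with $V_j\le1$, this gives for every $j$

$$\|V_j\|_r\le r(j+1)k/n. \tag{13}$$

In particular, for $0<\kappa\le2$,

$$\|V_j^\kappa\|_p\le\|V_j\|_{2p}^\kappa\le4p^2(j+1)^2(k/n)^\kappa. \tag{14}$$

By (4) and (5), $|\Delta_j|\le C^*V_j^{\beta/d}$. Now (6) follows from (11), (14), the inequalities of Jensen and Minkowski, and $\sum_{j\ge0}2^{-j-1}(j+1)^2=6$. Markov's inequality and (9) give the bound on $I_{n,k}$. ∎

**Proof of Theorem 4.** Parts (a) and (c) use a standard form of Assouad's argument. Fix $\mu$ and disjoint sets $E_1,\dots,E_M$. Let $D_\sigma$, $\sigma\in\{-1,1\}^M$, satisfy $|D_\sigma|\le3/4$ and $\sigma_iD_\sigma\ge t$ on $E_i$. Suppose that

$$n\int(D_\sigma-D_{\sigma'})^2d\mu\le1/5 \tag{15}$$

whenever $\sigma$ and $\sigma'$ differ in one coordinate. The Kullback–Leibler divergence between labels with means $a$ and $a'$ is at most $(a-a')^2/(1-a'^2)$. By Pinsker's inequality, the two sample laws are then at total variation distance at most $1/2$. Averaging (1) over $\sigma$ shows that every rule has, for some $\sigma$, excess error probability at least

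$$\frac t4\sum_{i=1}^M\mu(E_i). \tag{16}$$

To check (3) we use an elementary fact:

$$\text{if }y\in S_{x,r},\text{ then }S_{x,r}\cap S_{y,h}\text{ contains a ball of radius }\min\{r,h/2\}. \tag{17}$$

Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\chi'>0$ on $(0,1)$.

*(a)* Let $h=c_1n^{-1/(2\beta+d)}$, $t=h^\beta$ and $M=\lceil c_1t^\alpha h^{-d}\rceil$, with $c_1$ small. Take points $y_0,\dots,y_M$ at mutual distances at least $6h$. With $\sigma_0=-1$ fixed, put

$$D_\sigma(x)=t-2t\sum_{i:\,\sigma_i=-1}\chi(2-2\|x-y_i\|/h).$$

Give the balls $S_{y_i,2h}$ Lebesgue measure. Their total mass is at most 1, and at most $Ct^\alpha$ because $h^d\le t^\alpha$. Put the remaining mass of $\mu$ at a common zero of the functions $D_\sigma$ in $S_{y_0,h}$.

On a ball that misses every $S_{y_i,h}$, the function $D_\sigma$ is constant. Any other ball of radius $r$ has mass at least $c\min\{r,h\}^d$, by (17). On it, $D_\sigma$ is within $C\min\{r,h\}^\beta$ of a Taylor polynomial if $r\le h$, and of zero if $r>h$. So (3) holds.

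The set $\{0<|D_\sigma|\le s\}$ has mass at most $Ct^\alpha\min\{1,s/t\}\le Cs^\alpha$, which is the margin condition. The left side of (15) is at most $Cnt^2h^d$, which is small. With $E_i=S_{y_i,h/2}$, (16) is at least $ct^{1+\alpha}$.

*A base function for (b) and (c).* Fix a smooth $\varphi:\mathbb R^d\to[-1/2,1/2]$ that equals the first coordinate $x^{(1)}$ for $\|x\|\le1/4$, equals $1/2$ for $\|x\|\ge1/2$, and has nonzero gradient at its zeros. Then $\{|\varphi|\le s\}\cap S_{0,1}$ has volume at most $Cs$.

Let $B=\{1/8\le\|x\|\le1\}$. If $\mu$ dominates a fixed multiple of Lebesgue measure on $B$, then $\varphi$ satisfies (3) for every $\beta>1$. Indeed, a ball of radius $r$ on which $\varphi$ is not affine meets $\{1/4\le\|x\|\le1/2\}$. By (17) its mass is at least $c\min\{r,1\}^d$, while the error of polynomial approximation is at most $C\min\{r,1\}^\beta$.

*(b)* With $c_1$ small, let

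$$t=c_1\min\{K^{-1/3},n^{-1/(d+2)}\},\qquad M=\lceil40nt^3\rceil.$$

Then $M\le n/(32K)$ and $M\le1+40c_1^{d+2}t^{1-d}$. We can therefore choose $3t$-separated points $y_1,\dots,y_M$ in $\{x^{(1)}=0\}\cap S_{0,1/16}$. Put $z_i=y_i+(t,0,\dots,0)$.

Let $\mu$ give mass $1/2$ uniformly to $B$, mass $t/M$ to each $z_i$, and mass $(1/2-t)/M$ to each $y_i$. Both $D=\varphi$ and $D=-\varphi$ satisfy (3) with $\beta=2$ and the margin condition with $\alpha=1$.

The expected number of observations at $y_i$ is at least $8K$. By Chebyshev's inequality, there are at least $K$ of them with probability at least $3/4$. On this event, all $K$ nearest neighbors of $z_i$ lie at $z_i$ or $y_i$.

Consider all features and marks, together with the labels observed at these two points. The labels at $y_i$ are fair under both hypotheses. The divergence between the two laws of these data is thus at most $5nt^3/M\le1/8$, and their total variation distance is at most $1/4$. For a $K$-local rule, the two probabilities of a wrong decision at $z_i$ therefore sum to at least $3/4-1/4$. By (1), one of the two hypotheses has excess error probability at least $t^2/4$.

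*(c)* We hide polynomial caps in holes of the support. For a small fixed $\varepsilon>0$, define $h,\rho,t$ by

$$\rho=h^{1-\varepsilon},\qquad t=h^\beta(\rho/h)^b,\qquad nh^{2\beta+1}\rho^{d-1}=c_1.$$

Choose $M\ge c\rho^{1-d}$ points $y_i$ in $\{x^{(1)}=0\}\cap S_{0,1/16}$ at mutual distances at least $6\rho$. For $d=1$ take $M=1$. Put

$$P(x)=t(1-\|x\|^2/\rho^2)^b,\qquad\psi(x)=P(x)\,\chi\big((\rho-\|x\|)/h\big),$$

$$\Psi_\sigma(x)=\sum_i\sigma_i\psi(x-y_i),\qquad D_\sigma=\varphi+\Psi_\sigma.$$

The degree of $P$ is $2b<\beta$. Let $\mu$ give mass $t/M$ to each $y_i$ and spread the rest uniformly over

$$A=S_{0,1}\setminus\bigcup_iS^o_{y_i,\rho-2h}.$$

Since $\varphi$ satisfies (3), it suffices to verify (3) for $\Psi_\sigma$. Let $S$ be a closed ball of radius $r$. If $S$ misses all the shells $\{\rho-h\le\|x-y_i\|\le\rho\}$, then $\Psi_\sigma$ is a polynomial of degree at most $2b$ on $S$. Suppose that $S$ meets the $i$-th shell.

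First let $r\le h$. On $S$, the derivatives of $\Psi_\sigma$ of order $a$ are $O(h^{\beta-a})$. Taylor's formula gives an error of at most $Cr^\beta$, and (17) gives $\mu(S^o)\ge cr^d$.

Now let $r>h$, and put

$$s=\max_{x\in S}\|x-y_i\|-(\rho-2h),\qquad s'=\min\{s,\rho\},$$

so that $h\le s\le4r$. If $s\le\rho$, then on $S$,

$$|\Psi_\sigma-\sigma_iP(\cdot-y_i)|\le Ct(s/\rho)^b=Ch^\beta(s/h)^b\le Cs^\beta.$$

If $s>\rho$, we use $|\Psi_\sigma|\le t\le\rho^\beta$. In both cases the error is at most $Cs'^\beta$. Moreover, $S$ contains a point at distance $\rho-2h+s'$ from $y_i$, and the ball of radius $s'$ around that point lies in $A$. By (17), $\mu(S^o)\ge cs'^d$. This proves (3).

For small $\varepsilon$, $\|\nabla\Psi_\sigma\|=O(t/\rho+h^{\beta-1})=o(1)$. Hence the first partial derivative of $D_\sigma$ is at least $1/2$ on $S_{0,1/4}$, while $D_\sigma=\varphi$ elsewhere. The atoms have total mass $t$, and $|D_\sigma|=t$ on them. So the margin condition holds with $\alpha=1$.

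On $A$, each $\psi(\cdot-y_i)$ is $O(h^\beta)$ and is supported on a set of volume $O(h\rho^{d-1})$. The left side of (15) is therefore at most

$$Cn\big(h^{2\beta+1}\rho^{d-1}+t^3/M\big)\le Cc_1\big(1+h^{\beta-1-3b\varepsilon}\big),$$

which is small if $c_1$ and $\varepsilon$ are. With $E_i=\{y_i\}$, (16) equals

$$\frac{t^2}4=c\,n^{-\frac{2(\beta-b\varepsilon)}{2\beta+d-(d-1)\varepsilon}}.$$

By (7), the fraction in the exponent is less than $2\beta/(2\beta+d)$. ∎

**Proof of Theorem 5.** Since $m\le1$, condition (8) permits both $H=|D|$ and $H=|D|m^{2/d}$ in (9). The first choice gives the bound of Lemma 2.

For the approximation error, fix $x$ and $j$, and write $\rho=\rho(x)$, $m=m(x)$ and $a=(V_j/m)^{1/d}$. We claim that

$$|\Delta_j|\le4(j+1)^2a^2.$$

This is trivial if $(j+1)a\ge1$. Otherwise we show by induction that $\|x_i-x\|\le ia\rho$ and $R_i\le a\rho$ for $i\le j$.

Suppose that the first inequality holds for $i$ but $R_i>a\rho$. For $r$ slightly larger than $a\rho$, the ball $S^o_{x_i,r}$ lies in both $S_{x,\rho}$ and $S^o_{x_i,R_i}$. Its mass is at least $m(r/\rho)^d>V_j$, a contradiction. Thus $R_i\le a\rho$, and $\|x_{i+1}-x\|\le(i+1)a\rho$ follows.

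Consequently the segment from $Z_j$ to $x_{j+1}$ lies in $S_{x,\rho}$, and $|\Delta_j|\le R_j^2/\rho^2\le a^2$. This proves the claim.

Now (11) and (14) give

$$\|\overline D_{n,k}(x)-D(x)\|_p\le Cp^2m(x)^{-2/d}(k/n)^{2/d}$$

with an absolute constant $C$. Apply Markov's inequality and (9) with $H=|D|m^{2/d}$. ∎

**Proof of Corollary 6.** The Hessian of $D$ is $O((1+\|x\|)^2)$, and $\nabla\log f_0=O(1+\|x\|)$. So the local second-order condition holds with

$$\rho(x)=c(1+\|x\|)^{-1},\qquad m(x)=c'f_0(x)(1+\|x\|)^{-d}.$$

Next, $|q|+\|\nabla q\|$ is bounded away from zero. If the affine map $\nabla q$ has no zero, its norm is bounded below. If $\nabla q(y)=0$, then $q(y)\ne0$ and $|q-q(y)|\le C\|\nabla q\|^2$.

It follows that, for small $s$, some partial derivative of $q$ has modulus at least $c$ at each point of $\{|D|\le s\}$. Along a coordinate line, $q$ has at most two monotone pieces. By Fubini's theorem, $\{|D|\le s\}$ has volume at most $Cs$ in every unit lattice cube. Enlarging $C$ makes this true for all $s>0$.

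On the cube with center $z$ we have $f\le f_0(z)e^{C(1+\|z\|)}$ and $m\ge f_0(z)e^{-C(1+\|z\|)}$. The left side of (8) is therefore at most

$$Ct^2\sum_{z\in\mathbb Z^d}f_0(z)^{1-4/d}e^{C(1+\|z\|)}.$$

The series converges for $d\ge5$, so Theorem 5 applies with $\alpha=1$.

For the lower bound, take $f$ proportional to $f_0(1+\Lambda\mathbb I_{\{D>0\}})$. Let $x$ lie in a small fixed neighborhood of a zero of $D$, with $u=-D(x)>0$. By Taylor's formula, there are constants $C_1,r_0$ with the following property. For $C_1u\le r\le r_0$, we have $D\ge-Cr$ on $S_{x,r}$ and $D\ge cr$ on a sub-ball of radius $r/4$.

For $\Lambda$ large, the $\mu$-mean of $D$ over $S_{x,r}$ is thus nonnegative for these radii. It is nonnegative for $r>r_0$ too, once $\Lambda\int_{S_{x,r_0}}\max\{D,0\}f_0\ge1$. For $r<C_1u$, the mean is at least $-Cu$.

Given the distance $r$ to the $(k+1)$-st neighbor, the sum of the $k$ nearest labels is a sum of independent signs with this mean. A sum of $k$ fair signs is positive with probability at least $1/4$. There are two cases, each with a sufficiently small $c$.

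- If $u\le c(k/n)^{1/d}$, then $\mu(S_{x,C_1u})\le k/(2n)$. By Markov's inequality, $r\ge C_1u$ with probability at least $1/2$. Hence $\mathbb P\{g_{n,k}(x)=1\}\ge1/8$.
- If $u\le ck^{-1/2}$, the same bound follows from monotonicity in the mean and Pinsker's inequality.

Integrating $u$ over these points gives an excess error probability of at least

$$c\max\{1/k,(k/n)^{2/d}\}\ge c\,n^{-2/(d+2)}.\qquad ∎$$

**Proof of Theorem 7.** The mean squared error is the sum of the expected conditional variance and $\|\overline D_{n,k}(x)-D(x)\|_2^2$. The first is at most $1/k$ by (10), and the second is bounded by (6).

If $2\beta\le d$, then (11), (13) and Jensen's inequality give

$$\|\overline D_{n,k}(x)-D(x)\|_2^2\le C^{*2}\sum_{j\ge0}2^{-j-1}\big((j+1)k/n\big)^{2\beta/d}\le C^{*2}(2k/n)^{2\beta/d}.\qquad ∎$$

**Proof of Theorem 8.** We begin with a Besicovitch covering argument. Cover $\mathbb R^d$ by $\gamma_d$ cones of angular diameter at most $\pi/3$. The centers of two kept balls satisfy $\|z-z'\|>\max\{R(z),R(z')\}$. If both balls contain $y$, then $z-y$ and $z'-y$ cannot lie in the same cone. So each point belongs to at most $\gamma_d$ kept balls. Each ball contains at least $k$ points of the first sample, and hence at most $\gamma_dn/k$ balls are kept. This bound does not depend on the size of the second sample.

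Add an independent test point $X$, with its own mark, to the second sample. If the original balls do not cover $X$, then its ball is kept in the new run. By exchangeability, the expected uncovered mass is at most

$$\frac{\gamma_dn/k}{n+1}\le\frac{\gamma_d}k.$$

This also bounds the error outside the cells.

We use the following theorem of Forster and Warmuth (2002). For any distribution of $(V,Y)$ on $\mathbb R^p\times[-1,1]$, their predictor based on $N$ independent observations has expected squared loss at most

$$\inf_w\mathbb E\{(w^{\top}V-Y)^2\}+2p/(N+1).$$

For $N=0$ we use the predictor 0, which satisfies the same bound.

Condition on the first two samples, and apply this in a cell $A$, with $p$ the number of monomials. The number $N$ of observations in $A$ is binomial, and $\mu(A)\mathbb E\{1/(N+1)\}\le1/n$. Subtracting the conditional variance of $Y$ from both losses, we get

$$\mathbb E\int_A(\widehat D_{n,k}-D)^2d\mu\le\inf_P\int_A(P-D)^2d\mu+2p/n.$$

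Let $W$ be the largest value of $\mu(S^o_{z,R(z)})$ over the second sample. Summing over the cells and using (3) gives

$$\mathbb E\int(\widehat D_{n,k}-D)^2d\mu\le(2p+1)\gamma_d/k+C^{*2}\,\mathbb E\{W^{2\beta/d}\}.$$

By (12) with $j=0$, Chernoff's inequality and the union bound, $\mathbb P\{W>ak/n\}\le ne^{-ak/8}$ for $a\ge2$. For $a=8(1+2\beta/d)$ and $k\ge\log n$, this is at most $n^{-2\beta/d}$. Hence $\mathbb E\{W^{2\beta/d}\}\le c_{\beta,d}(k/n)^{2\beta/d}$. ∎

## References

Jean-Yves Audibert and Alexandre B. Tsybakov. Fast learning rates for plug-in classifiers. *The Annals of Statistics*, 35:608–633, 2007.

Timothy I. Cannings, Thomas B. Berrett and Richard J. Samworth. Local nearest neighbour classification with applications to semi-supervised learning. *The Annals of Statistics*, 48:1789–1814, 2020.

Kamalika Chaudhuri and Sanjoy Dasgupta. Rates of convergence for nearest neighbor classification. *Advances in Neural Information Processing Systems*, 27:3437–3445, 2014.

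Ronald A. DeVore and George G. Lorentz. *Constructive Approximation*. Springer, 1993.

Luc Devroye, László Györfi and Gábor Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

Maik Döring, László Györfi and Harro Walk. Rate of convergence of k-nearest-neighbor classification rule. *Journal of Machine Learning Research*, 18:1–16, 2018.

Jianqing Fan. Design-adaptive nonparametric regression. *Journal of the American Statistical Association*, 87:998–1004, 1992.

Jürgen Forster and Manfred K. Warmuth. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 64:76–102, 2002.

Donald A. S. Fraser. Sequentially determined statistically equivalent blocks. *The Annals of Mathematical Statistics*, 22:372–381, 1951.

Sébastien Gadat, Thierry Klein and Clément Marteau. Classification in general finite dimensional spaces with the k-nearest neighbor rule. *The Annals of Statistics*, 44:982–1009, 2016.

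László Györfi, Martin Kroll and Harro Walk. On public and private binary classification with metric space valued predictors. arXiv:2605.31184, 2026.

László Györfi, Vladimir G. Pestov, Harro Walk and Roi Weiss. On k-nearest-neighbor regression in metric spaces. arXiv:2610.41896, 2026.

László Györfi and Roi Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *Journal of Machine Learning Research*, 22, 2021.

Peter Hall and Brett Presnell. Intentionally biased bootstrap methods. *Journal of the Royal Statistical Society, Series B*, 61:143–158, 1999.

Michael Kohler, Adam Krzyżak and Harro Walk. Optimal global rates of convergence for nonparametric regression with unbounded data. *Journal of Statistical Planning and Inference*, 139:1286–1296, 2009.

Enno Mammen and Alexandre B. Tsybakov. Smooth discrimination analysis. *The Annals of Statistics*, 27:1808–1829, 1999.

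Mervin E. Muller. Some continuous Monte Carlo methods for the Dirichlet problem. *The Annals of Mathematical Statistics*, 27:569–589, 1956.

Richard J. Samworth. Optimal weighted nearest neighbour classifiers. *The Annals of Statistics*, 40:2733–2763, 2012.

Charles J. Stone. Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics*, 10:1040–1053, 1982.

John W. Tukey. Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case. *The Annals of Mathematical Statistics*, 18:529–539, 1947.

Puning Zhao and Lifeng Lai. Minimax rate optimal adaptive nearest neighbor classification and regression. *IEEE Transactions on Information Theory*, 67:3155–3182, 2021.
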